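\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{When Does Local Consensus Become {\em Permanent}?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate agreement of a whole network is never lost under a consensus algorithm, but agreement of one node with its neighbors can be. We ask how long the latter must last before it can be trusted. For any fixed row-stochastic weights on a digraph with a spanning tree, we prove a maximum principle in time: in modulus, no linear function of the state ever exceeds $1+\eta$ times its maximum over the first $O(K\log(2/\eta))$ slots, where $0<\eta\le1$ and $K$ is Kemeny's constant. Neither symmetry, a spectral gap, nor a bound on the initial state is needed. Consequently, exact finite-time consensus with bounded amplification of reading errors is possible in $O(K)$ slots. The order $K$ is necessary at every node from which the network is observable. Finally, when the spectral gap is positive and bounds on it and on $K$ are known, a local counter stops every node near the consensus value without any extra message.
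\end{abstract}

\section{Introduction}
A node in a consensus algorithm sees only its own state and those of its in-neighbors. Xie, You and Wu \cite{xie} say that it attains {\em local $\epsilon$-consensus} when its state is within $\epsilon$ of theirs. They stress that this property, unlike global $\epsilon$-consensus, may be lost again. They also argue that no fixed number of consecutive slots of local $\epsilon$-consensus certifies global consensus, and therefore let the nodes exchange counters. Max/min protocols for stopping likewise rely on information collected from the whole network \cite{yadav,prakash}, while the scheme of \cite{manitara} lets silent nodes resume transmission.

This paper asks what a long run of local agreement says about {\em the future of the node itself}. Is there a run length, independent of the initial state, after which the agreement can no longer deteriorate appreciably? The difficulty is that distant states may be arbitrarily large, and their effects may cancel at the node for a long time.

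We show that such a length exists for fixed nonnegative weights, and that it is governed by Kemeny's constant $K=\sum_{j\ge2}(1-\lambda_j)^{-1}$ of the weight matrix \cite{kemeny}. Assuming a spanning tree, we prove the following.
\begin{enumerate}
\item In modulus, every linear function of the state is bounded forever by $\frac{2^n+1}{2^n-1}$ times its maximum over the slots $k\le128nK$ (Theorem \ref{main}).
\item Suppose that the network is observable from a node. If the states of that node at slots $0,\dots,T$ bound the consensus value within a factor $C$, then $(C+1)T\ge2K$ (Theorem \ref{lower}). This applies to almost all weights on every strongly connected digraph with self-loops.
\item If the relaxation time $t$ is finite and $\delta\le\epsilon/4$, each node may freeze after $O(K+t\log(t\epsilon/\delta))$ consecutive slots of local $\epsilon$-consensus, or of increments below $\epsilon$. All nodes then stop within $\delta$ of the consensus value (Theorem \ref{stop}). For the increment test this order is optimal, provided that the network is observable from some node and a slowest eigenvalue lies in $[1/2,1)$ (Theorem \ref{patience}).
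\end{enumerate}

The closest work on consensus concerns finite-time extrapolation. A node can compute the consensus value from at most $N$ of its own states by means of a minimal polynomial \cite{sundaram}, which can also be learned from data \cite{yuan}. These methods presume exact arithmetic, and their numerical fragility is discussed in \cite{oclery}. Items 1) and 2) show that at an observing node the time needed becomes $\Theta(K)$ once bounded error amplification is required.

In approximation theory, statements like 1) are called infinite-finite range inequalities. For real exponents, estimates governed by the sum of their reciprocals belong to the theory of M\"untz polynomials \cite{newman,borwein}, and we claim no novelty for the order of the window when the spectrum is real and nonnegative. For complex exponents, Erd\'elyi \cite[Theorem 3.1]{erdelyi} proves an $L_2$ inequality whose window corresponds here to order $Nt$. Szehr, Reeb and Wolf \cite{szehr} use Blaschke products and coefficient-sum norms to bound the convergence of general Markov chains, in terms of the norm of the whole initial state. Polynomials with small coefficients that are small on a spectrum also appear in system identification \cite{simchowitz}. Our window contains no relaxation time, and it can be much shorter than $t$. On a lazy directed ring, $K=N-1$ whereas $t$ is of order $N^2$. This gain comes from the nonnegativity of the weights.

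Section \ref{formulation} formulates the problem. Section \ref{results} proves the maximum principle and designs the stopping rule. Section \ref{sensitivity} gives the lower bounds, and Section \ref{conclusion} concludes.

\textbf{Notation:} The digraph $\mathcal G$ has nodes $1,\dots,N$ with $N\ge2$, and $\mathcal N_i^-$ is the set of in-neighbors of $i$. We write $e_i$ for a coordinate vector and $1_N$ for the all-one vector. For a power series $F(z)=\sum_kF_kz^k$, let $\|F\|=\sum_k|F_k|$. This norm satisfies $\|FG\|\le\|F\|\|G\|$, and $|F(z)|\le\|F\|$ for $|z|\le1$.

\section{Local Observation of Consensus Algorithms}
\label{formulation}
\subsection{Consensus Algorithms}
We consider the synchronous iteration
\begin{equation}\label{sys}
x(k+1)=Ax(k),
\end{equation}
where $A=(\alpha_{ij})$ is a fixed row-stochastic matrix. For $j\ne i$, we have $\alpha_{ij}>0$ exactly when $j\in\mathcal N_i^-$. Self-weights may vanish.

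\begin{ass}\label{tree}
The graph $\mathcal G$ contains a spanning tree. Equivalently \cite{ren}, $1$ is an algebraically simple eigenvalue of $A$.
\end{ass}

Let $\lambda_2,\dots,\lambda_N$ be the other eigenvalues, with multiplicity, and let $\pi$ be the stationary distribution. The {\em consensus value} is $x^*=\pi^Tx(0)$. The Ces\`aro averages of $A^k$ converge to $1_N\pi^T$. Define
\begin{equation}
K=\sum_{j=2}^N\frac1{1-\lambda_j},\quad
\gamma=1-\max_{j\ge2}|\lambda_j|,\quad t=\frac1\gamma .
\end{equation}
For irreducible $A$, $K$ is the mean time for the Markov chain to hit a target drawn from $\pi$. Since $\operatorname{Re}(1-\lambda_j)^{-1}\ge1/2$,
\begin{equation}\label{KN}
2K\ge N-1.
\end{equation}
If all self-weights are positive, as in \cite{xie}, then $\gamma>0$. Whenever $\gamma>0$, every $x_i(k)$ converges to $x^*$.

\subsection{What a Node Can Hope to Certify}
We use the following notions from \cite{xie}.

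\begin{defi}[$\epsilon$-consensus]
Node $i$ is in local $\epsilon$-consensus if $|x_i-x_j|<\epsilon$ for all $j\in\mathcal N_i^-$. The network is in global $\epsilon$-consensus if this inequality holds for all pairs of nodes.
\end{defi}

\begin{exmp}[Hidden disagreement]\label{hidden}
Take the undirected edges $\{1,2\}$, $\{2,3\}$ and $\{2,4\}$, each of weight $1/4$, and let $x(0)=[0,0,c,-c]^T$. Then $x(k)=(3/4)^kx(0)$. Node $1$ sees only zeros, however large $c$ is. Thus it cannot certify global consensus. Its own state is nevertheless equal to $x^*$.
\end{exmp}

We therefore seek guarantees on the quantities that a node actually watches.

\begin{defi}[Signal]
A signal is a sequence of the form $w(k)=\sum_{i,j}c_{ij}(A^k)_{ij}$, $k\ge0$, with real $c_{ij}$. Its Ces\`aro limit is denoted by $\bar w$.
\end{defi}

Signals form a linear space that is invariant under forward shifts. It contains the constants, and it contains $x_i(k)$ and $x_i(k)-x_j(k)$ for every initial state.

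\section{Permanence and Local Stopping Rules}
\label{results}
\subsection{A Maximum Principle in Time}
The Cayley--Hamilton theorem expresses a signal through its previous $N$ values, but the coefficients may be exponentially large. We shall pass to a longer recursion that is almost a convex combination. Deleting one node splits $\det(I-zA)$ into a factor that already describes an averaging recursion and a factor $\det(I-zQ)$. The first lemma shows that the latter has an approximate inverse of low degree. It starts from the classical expansion of $\log\det(I-zQ)$ in closed walks, and inverts each dyadic range of walk lengths separately.

\begin{lem}\label{inverse}
Let $Q$ be a nonnegative $M\times M$ matrix with spectral radius less than one. Put $q(z)=\det(I-zQ)$ and $S=\tr(I-Q)^{-1}$. For each integer $n\ge1$ there is a real polynomial $g$ with
\[
\deg g\le64nS-M,\qquad\|1-gq\|\le2^{-n}.
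\]
\end{lem}
\begin{proof}
Let $\nu_m=\tr(Q^m)/m\ge0$. Then
\[
q(z)=\exp\Big(-\sum_{m\ge1}\nu_mz^m\Big),\quad
L:=\sum_{m\ge1}m\nu_m=S-M.
\]
If $L=0$, take $g=1$. Otherwise let $H=14L$, and partition the positive integers into $I_0=\{m>H\}$ and
\[
I_j=\{m:2^{-j}H<m\le2^{1-j}H\},\quad j\ge1.
\]
Only finitely many of these sets are nonempty. Put $u_j=\sum_{m\in I_j}\nu_mz^m$ and $\mu_j=\|u_j\|$. Because $\nu_m\ge0$,
\begin{equation}\label{mass}
\mu_0\le\frac1{14},\qquad\sum_{j\ge1}2^{-j}H\mu_j\le L.
\end{equation}

For $j\ge1$, let $n_j=\lceil4\mu_j\rceil+j$ and $E_j=\sum_{l<n_j}u_j^l/l!$, so that $E_j=1$ if $I_j$ is empty. Taylor's formula gives
\[
1-e^{-u_j}E_j=\frac{u_j^{n_j}}{(n_j-1)!}\int_0^1s^{n_j-1}e^{-su_j}\,ds.
\]
Using $(4\mu_j)^{n_j}/n_j!\le e^{4\mu_j}$ and $e^5<4^4$, we obtain
\[
\|1-e^{-u_j}E_j\|\le\frac{e^{\mu_j}\mu_j^{n_j}}{n_j!}
\le e^{5\mu_j}4^{-n_j}\le4^{-j}.
\]

Let $g_1=\prod_{j\ge1}E_j$ and $r=1-g_1q$. Since $g_1q=e^{-u_0}\prod_{j\ge1}(e^{-u_j}E_j)$, it follows that
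\[
\|r\|\le e^{\mu_0}\prod_{j\ge1}(1+4^{-j})-1
\le e^{1/14+1/3}-1<\frac12.
\]
By (\ref{mass}),
\[
\deg g_1\le\sum_{j\ge1}(4\mu_j+j)2^{1-j}H\le8L+4H=64L.
\]
Finally, take $g=g_1(1+r+\dots+r^{n-1})$. Then $1-gq=r^n$ and $\deg g\le n(64L+M)-M\le64nS-M$.
\end{proof}

The next lemma selects the node to delete. For irreducible $A$ it is the known averaging identity behind the running time of Wilson's algorithm \cite{wilson}. We include a proof that covers Assumption \ref{tree}.

\begin{lem}\label{root}
Let $Q_o$ be $A$ with row and column $o$ removed. Under Assumption \ref{tree}, there is a node $o$ such that $Q_o$ has spectral radius less than one and $\tr(I-Q_o)^{-1}\le2K$.
\end{lem}
\begin{proof}
Let $\chi(s)=\det(sI-A)$ and $\chi_o(s)=\det(sI-Q_o)$. Then $\chi'=\sum_o\chi_o$, $\chi'(1)\ne0$ and $\chi''(1)=2K\chi'(1)$. Each $\chi_o$ is positive on $(1,\infty)$. Hence $\chi_o(1)\ge0$, and $\chi_o'(1)\ge0$ if $\chi_o(1)=0$. The set $J=\{o:\chi_o(1)>0\}$ is therefore nonempty, and
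\[
\sum_{o\in J}\chi_o'(1)\le\chi''(1)=2K\sum_{o\in J}\chi_o(1).
\]
So some $o\in J$ has $\tr(I-Q_o)^{-1}=\chi_o'(1)/\chi_o(1)\le2K$. The spectral radius of $Q_o$ is at most one and is an eigenvalue of $Q_o$. As $\chi_o(1)\ne0$, it is less than one.
\end{proof}

For an integer $n\ge1$, write
\[
T_n=\lfloor128nK\rfloor,\qquad C_n=\frac{2^n+1}{2^n-1}.
\]

\begin{thm}\label{main}
Under Assumption \ref{tree}, every signal $w$ satisfies, for every $n\ge1$,
\begin{equation}\label{mp}
\sup_{k\ge0}|w(k)|\le C_n\max_{0\le k\le T_n}|w(k)|.
\end{equation}
\end{thm}
\begin{proof}
Take $Q=Q_o$ from Lemma \ref{root}, and take $q$ and $g$ from Lemma \ref{inverse} with $M=N-1$. Let $a^T$ and $b$ be row $o$ and column $o$ of $A$ without the diagonal entry. The Schur complement formula gives
\begin{align*}
\det(I-zA)&=q(z)(1-f(z)),\\
f(z)&=\alpha_{oo}z+z^2a^T(I-zQ)^{-1}b.
\end{align*}
The coefficients $f_l$ of $f$ are nonnegative, and $f_0=0$. They sum to one because $\det(I-A)=0\ne q(1)$.

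Let $W(z)=\sum_kw(k)z^k$ and $V=gqW=\sum_kv(k)z^k$. The series $\det(I-zA)W(z)$ is a linear combination of the entries of the adjugate of $I-zA$. It is thus a polynomial of degree at most $N-1$. Consequently,
\[
(1-f)V=g\det(I-zA)W
\]
is a polynomial of degree at most $T_n$, which means that
\begin{equation}\label{renewal}
v(k)=\sum_{l=1}^kf_l\,v(k-l)\qquad\text{for }k>T_n.
\end{equation}

Let $w_{\max}=\max_{k\le T_n}|w(k)|$. Since $\|gq\|\le1+2^{-n}$, we have $|v(k)|\le(1+2^{-n})w_{\max}$ for $k\le T_n$. By (\ref{renewal}) and induction, this bound holds for all $k$. The Neumann series gives $\|(gq)^{-1}\|\le(1-2^{-n})^{-1}$. Now $W=(gq)^{-1}V$ yields (\ref{mp}).
\end{proof}

Applying the theorem to shifts of $x_i-x_j$ and of $x_i-c$ answers our question.

\begin{cor}\label{permanent}
Consider (\ref{sys}) under Assumption \ref{tree}, with any initial state.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
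\item A node that is in local $\epsilon$-consensus for $T_n+1$ consecutive slots is in local $(C_n\epsilon)$-consensus at all later slots.
\item If the state of a node stays within $\epsilon$ of a number $c$ for $T_n+1$ consecutive slots, then all its later states, and $x^*$, are within $C_n\epsilon$ of $c$.
\end{enumerate}
\end{cor}

By duality, we also obtain a well-conditioned form of finite-time consensus.

\begin{cor}\label{filter}
Under Assumption \ref{tree}, there is a real polynomial $p$ with
\[
p(A)=1_N\pi^T,\qquad\deg p\le T_n,\qquad\|p\|\le C_n.
\]
\end{cor}
\begin{proof}
By Theorem \ref{main}, $(w(0),\dots,w(T_n))\mapsto\bar w$ is a well-defined linear functional on a subspace of $\mathbb R^{T_n+1}$. Its norm with respect to the maximum norm is at most $C_n$. By the Hahn--Banach theorem, it equals $\sum_kp_kw(k)$ for some $p$ with $\|p\|\le C_n$. Apply this to $w(k)=(A^k)_{ij}$.
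\end{proof}

Thus $x^*=\sum_kp_kx_i(k)$ at every node. If the states are read with errors at most $\sigma$, which are not fed back into (\ref{sys}), this sum has error at most $C_n\sigma$. The coefficients depend on $A$ and can be computed by linear programming.

\begin{rem}
The proof also covers $x(k+1)=Qx(k)+b$, where $Q$ is nonnegative with spectral radius less than one. This includes the stable Friedkin--Johnsen model mentioned in \cite{xie}. For an affine function $w$ of the state, $(1-z)qW$ is a polynomial of degree at most $N$. Taking $f(z)=z$ gives (\ref{mp}) with window $64n\tr(I-Q)^{-1}$.
\end{rem}

\subsection{Design of a Stopping Rule without Messages}
Corollary \ref{permanent} suggests stopping after a long quiet run. However, a node that stops perturbs the dynamics, and the errors of successive nodes may accumulate. To control them we need a contraction estimate. Its proof uses a Blaschke product, in the tradition of \cite{newman,szehr}, together with the inequality $\tr A^m\ge0$.

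\begin{lem}\label{decay}
Let Assumption \ref{tree} hold and $\gamma>0$. Let $0<\eta<1$, and let $T$ be an integer with
\begin{equation}\label{Tdecay}
T\ge100K+55t\ln t+2.5t\ln(6/\eta).
\end{equation}
Then every signal $u$ with $\bar u=0$ satisfies
\[
\sup_{k\ge T}|u(k)|\le\eta\max_{0\le k<T}|u(k)|.
\]
\end{lem}
\begin{proof}
Put $s_m=\sum_{j\ge2}\lambda_j^m=\tr A^m-1$ and
\[
P(\theta)=\sum_{j\ge2}\frac{1-|\lambda_j|^2}{|1-\lambda_je^{\ii\theta}|^2}
=N-1+2\sum_{m\ge1}s_m\cos m\theta.
\]
Then $P(0)=2K-(N-1)$. The negative part $s_m^-$ is at most $\min\{1,(N-1)e^{-m/t}\}$. Comparison with an integral gives
\[
\sum_{m\ge1}s_m^-\le t+t\ln(N-1)\le t\ln t+N-1.
\]
Together with (\ref{KN}), this shows that
\begin{equation}\label{poisson}
P(\theta)\le P(0)+4\sum_{m\ge1}s_m^-\le8K+4t\ln t.
\end{equation}

The spectrum is closed under conjugation, so
\[
B(z)=\prod_{j\ge2}\frac{z-\bar\lambda_j}{1-\lambda_jz}=\sum_{l\ge0}b_lz^l
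\]
has real coefficients. It has modulus one on the unit circle and is analytic for $|z|\le R:=1+\gamma/2$. For $z=Re^{\ii\theta}$,
\[
|B(z)|^2=\prod_{j\ge2}\Big(1+\frac{(R^2-1)(1-|\lambda_j|^2)}{|1-\lambda_jz|^2}\Big).
\]
Here $R^2-1\le5\gamma/4$. Also $|1-\lambda_jz|\ge\frac12|1-\lambda_je^{\ii\theta}|$, because $|1-\lambda_je^{\ii\theta}|\ge\gamma$. By (\ref{poisson}), the maximum $B_R$ of $|B|$ on $|z|=R$ satisfies $B_R^2\le t^{20}e^{40K/t}$.

Cauchy's estimate $|b_l|\le B_RR^{-l}$ gives $\|B\|\le3tB_R$ and $\sum_{l>k}|b_l|\le2tB_RR^{-k}$. Since $\ln R\ge0.4/t$, for $k\ge T$ we have
\begin{equation}\label{tail}
\|B\|\sum_{l>k}|b_l|\le6t^{22}e^{(40K-0.4T)/t}\le\eta.
\end{equation}

Let $Z$ be the forward shift on bounded sequences. By the Cayley--Hamilton theorem, $\prod_{j\ge2}(Z-\lambda_j)u$ is constant. It tends to zero, so it vanishes, and hence $B(Z)u=0$. Extend $u$ by zero to negative times and put
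\[
h(k)=\sum_{m\ge0}b_mu(k+m),\qquad k\in\mathbb Z.
\]
Then $h(k)=0$ for $k\ge0$, and $|h(k)|\le\|B\|\sup|u|$ for all $k$. Since $|B|=1$ on the unit circle, $\sum_lb_lb_{l+s}$ equals one for $s=0$ and zero otherwise. Therefore
\[
u(k)=\sum_{l\ge0}b_lh(k-l)=\sum_{l>k}b_lh(k-l).
\]
By (\ref{tail}), $\sup_{k\ge T}|u(k)|\le\eta\sup|u|$. As $\eta<1$, the supremum on the right is attained before slot $T$.
\end{proof}

In particular, when $\gamma>0$, local $\epsilon$-consensus that has lasted for $100K+55t\ln t+7t$ slots persists forever in (\ref{sys}), with no loss in $\epsilon$.

We now state the stopping rule in Algorithm \ref{alg}. Write $\hat x(k)$ for its state, with $\hat x(0)=x(0)$, and keep $x(k)=A^kx(0)$ for the trajectory without stopping. At slot $k$, node $i$ uses one of two tests:
\begin{itemize}
\item the {\em neighbor test}: node $i$ is in local $\epsilon$-consensus in $\hat x(k)$;
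\item the {\em increment test}: $|\hat x_i(k+1)-\hat x_i(k)|<\epsilon$.
\end{itemize}
Passing the first implies passing the second. With the neighbor test, $y_i$ below is the counter $y_i^\epsilon$ of \cite{xie}. Their second counter $z_i^\epsilon$, and the message that carries the counters, are not used.

\begin{algorithm}
\caption{Stopping with patience $T$ at node $i$}
\label{alg}
\begin{algorithmic}
\STATE Set $y_i\gets0$ and broadcast $\hat x_i$.
\WHILE{$y_i<T$}
\STATE Set $\hat x_i\gets\sum_j\alpha_{ij}\hat x_j$, using the last value received from each in-neighbor.
\STATE If the test for this slot is passed, set $y_i\gets y_i+1$. Otherwise set $y_i\gets0$.
\STATE Broadcast $\hat x_i$ for use in the next slot.
\ENDWHILE
\STATE Keep $\hat x_i$ fixed and remain silent.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{stop}
Let Assumption \ref{tree} hold, $\gamma>0$ and $0<\delta\le\epsilon/4$. Run Algorithm \ref{alg} with either test and an integer
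\begin{equation}\label{Tstop}
T\ge120\big(K+t\ln(t\epsilon/\delta)\big).
\end{equation}
For any initial state, let $k_0$ be the first slot at which $x(k)$ is in global $(\epsilon/2)$-consensus. Then every node stops by slot $k_0+T$, and its final state is within $\delta$ of $x^*$. Moreover, $\|\hat x(k)-x(k)\|_\infty\le\delta$ for all $k$.
\end{thm}
\begin{proof}
Set $\eta=\delta/(16NT\epsilon)$, so that $8\eta N\le1$. We first check (\ref{Tdecay}). We have $N\le4K$ by (\ref{KN}), and
\[
t\ln N\le t\ln t+\frac Ne,\qquad
t\ln T\le t\ln\frac{25t}e+\frac T{25}.
\]
Also $96\cdot25/e<4^5\le(\epsilon/\delta)^5$. Hence the right side of (\ref{Tdecay}) is at most
\[
104K+60t\ln t+15t\ln(\epsilon/\delta)+T/10,
\]
which is at most $T$ by (\ref{Tstop}).

Let $d(k)=\hat x(k)-x(k)$. List the nodes that stop as $i_1,i_2,\dots$, with stopping slots $k_1\le k_2\le\cdots$. Thus $\hat x_{i_m}(k)=\hat x_{i_m}(k_m)$ for $k\ge k_m$. Put $\beta_0=0$ and
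\[
\beta_m=\max_{l\le m}\ \sup_{k\ge k_l}|d_{i_l}(k)|.
\]
A node that is still updating has $d_i(k+1)=\sum_j\alpha_{ij}d_j(k)$. A node that stopped before slot $k_m$ has error at most $\beta_{m-1}$ from its stopping slot on. Since $d(0)=0$, induction on $k$ gives
\begin{equation}\label{before}
\|d(k)\|_\infty\le\beta_{m-1}\qquad\text{for }k\le k_m.
\end{equation}
The same induction gives $\|d(k)\|_\infty\le\max_m\beta_m$ for all $k$.

Fix $m$, and let $i=i_m$ and $\Delta=T\epsilon+\beta_{m-1}$. The last $T$ increments of $\hat x_i$ are smaller than $\epsilon$ in modulus. By (\ref{before}),
\[
|x_i(k)-\hat x_i(k_m)|\le\Delta\qquad\text{for }k_m-T\le k\le k_m.
\]
Consider the signal $u(k)=x_i(k_m-T+k)-x^*$, and let $U=\sup_{k\ge T}|u(k)|$. For $k<T$ we have $|u(k)|\le|u(T)|+2\Delta$. Lemma \ref{decay} gives $U\le\eta(U+2\Delta)$, and so $U\le4\eta\Delta$. For $k\ge k_m$, it follows that
\[
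|d_i(k)|\le|d_i(k_m)|+2U\le\beta_{m-1}+8\eta\Delta.
\]
Hence $\beta_m+T\epsilon\le(1+8\eta)(\beta_{m-1}+T\epsilon)$. At most $N$ nodes stop, so
\[
\beta_m\le T\epsilon\big((1+8\eta)^N-1\big)\le16\eta NT\epsilon=\delta.
\]
This proves that $\|d(k)\|_\infty\le\delta$ for all $k$.

For $k\ge k_0$, the state $x(k)$ stays in global $(\epsilon/2)$-consensus. Thus $\hat x(k)$ is in global $\epsilon$-consensus, every active node passes its test, and all nodes stop by slot $k_0+T$. Letting $k\to\infty$ in $|d_i(k)|\le\delta$ proves the accuracy of the final states.
\end{proof}

\begin{rem}
Upper bounds on $K$ and $t$ suffice to choose $T$. For example, take the lazy Metropolis weights $\alpha_{ij}=1/(2\max\{\deg i,\deg j\})$ on the edges of a connected undirected graph. Hitting times are then $O(N^2)$ \cite{nonaka}, and the spectrum is nonnegative, so $t\le K=O(N^2)$. Hence $T=O(N^2\log(N\epsilon/\delta))$ works with no global knowledge other than a bound on $N$. Unlike the rule in \cite{xie}, ours does not tell a stopping node that the others have already converged. Example \ref{hidden} shows that this cannot be inferred in general.
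\end{rem}

\section{Sensitivity Analysis}
\label{sensitivity}
We have not optimized the numerical constants above. This section shows that the orders of magnitude are right for individual weight matrices.

\begin{defi}[Observing node]
Node $i$ is observing if the rows $e_i^TA^k$, $0\le k<N$, are linearly independent.
\end{defi}

On a strongly connected digraph with all self-loops, every node is observing for almost all stochastic weights. Indeed, by Lin's theorem \cite{lin}, a strongly connected pattern with a full diagonal is observable from any one node for generic entries. Choose such entries positive. Scaling and a diagonal similarity by the Perron vector make the matrix stochastic and preserve observability. So the observability determinant is a nonzero polynomial in the stochastic weights.

\begin{thm}\label{lower}
Let Assumption \ref{tree} hold and let node $i$ be observing. If
\begin{equation}\label{cert}
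|x^*|\le C\max_{0\le k\le T}|x_i(k)|
\end{equation}
for every initial state of (\ref{sys}), then $(C+1)T\ge2K$.
\end{thm}
\begin{proof}
As in Corollary \ref{filter}, duality gives a real polynomial $p$ with $\deg p\le T$, $\|p\|\le C$ and $e_i^Tp(A)=\pi^T$. Hence $p(1)=1$ and $e_i^Tp(A)(A-I)=0$. Since node $i$ is observing, the characteristic polynomial of $A$ divides $(z-1)p(z)$. Therefore $T\ge N-1$, and
\[
\tilde p(z)=p(z)\prod_{j\ge2}\frac{1-\lambda_jz}{z-\lambda_j}
\]
is a polynomial of degree at most $T$. It satisfies $\tilde p(1)=1$, and $|\tilde p|=|p|\le C$ on the unit circle. Logarithmic differentiation gives
\[
p'(1)-\tilde p'(1)=\sum_{j\ge2}\frac{1+\lambda_j}{1-\lambda_j}=2K-(N-1).
\]

Bernstein's inequality \cite{borwein} states that a trigonometric polynomial of degree at most $T$ bounded by $C$ has derivative bounded by $CT$. Applied to $e^{-\ii T\theta}p(e^{2\ii\theta})$ at $\theta=0$, it gives $|2p'(1)-T|\le CT$. The same holds for $\tilde p$. Thus $2K-(N-1)\le CT$, and adding $N-1\le T$ finishes the proof.
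\end{proof}

Equality holds for a cyclic permutation matrix, where $C=1$ and $T=N-1=2K$. Inequality (\ref{mp}) implies (\ref{cert}) with $C=C_n$ and $T=T_n$. So whenever some node is observing, the shortest window for which the maximum principle holds with factor $3$ lies between $K/2$ and $128K$.

\begin{rem}
Theorem \ref{lower} also limits nonlinear estimators that know $A$. Suppose that an estimator reads $x_i(0),\dots,x_i(T)$ with errors at most $\sigma>0$ and always returns $x^*$ within $C\sigma$. If $\max_{k\le T}|x_i(k)|\le\sigma$, then both $x(0)$ and $-x(0)$ are consistent with zero readings, so $|x^*|\le C\sigma$. By scaling, (\ref{cert}) holds.
\end{rem}

\begin{thm}\label{patience}
Let Assumption \ref{tree} hold, and let some node be observing. Suppose that $0<\gamma\le1/2$, that $1-\gamma$ is an eigenvalue of $A$, and that $0<\delta\le\epsilon/4$. If, for every initial state, Algorithm \ref{alg} with the increment test stops nodes only within $\delta$ of $x^*$, then
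\[
T\ge0.3\big(K+t\ln(t\epsilon/\delta)\big).
\]
\end{thm}
\begin{proof}
No node stops before slot $T$, so $\hat x(k)=x(k)$ for $k\le T$. Let node $i$ be observing. If $|x_i(k)|<\epsilon/2$ for all $k\le T$, it stops at slot $T$, and so $|x^*|\le\epsilon/2+\delta\le3\epsilon/4$. By scaling, (\ref{cert}) holds with $C=3/2$. Theorem \ref{lower} gives $K\le5T/4$.

Next let $x(0)$ be a real eigenvector for $1-\gamma$, so that $x^*=0$. Choose a node $j$ with $x_j(0)\ne0$. If $|x_j(0)|<t\epsilon$, this node stops at slot $T$. Letting $|x_j(0)|$ increase to $t\epsilon$ gives $(1-\gamma)^Tt\epsilon\le\delta$. Since $-\ln(1-\gamma)\le2\gamma$, we get $t\ln(t\epsilon/\delta)\le2T$. Adding the two bounds proves the claim.
\end{proof}

\begin{exmp}[Directed ring]
Let each node of a directed ring give weight $1/2$ to itself and to its in-neighbor. Every node is observing, $K=N-1$, and $t=1/(1-\cos(\pi/N))$. The shortest finite-time filter is
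\[
p(z)=\frac{(2z-1)^N-1}{2N(z-1)}.
\]
It amplifies reading errors by $\|p\|\ge|p(-1)|\ge(3^N-1)/(4N)$. Corollary \ref{filter} reduces the amplification to $3$, while multiplying the degree by at most $128$.
\end{exmp}

\begin{exmp}[Path]
On an undirected path with edge weights $1/4$, the eigenvalues are $\cos^2(\pi j/2N)$, $0\le j<N$. Thus $K=2(N^2-1)/3$ and $t=\sin^{-2}(\pi/2N)$, and the endpoints are observing. By Theorems \ref{stop} and \ref{patience}, the least safe patience for the increment test is $\Theta(N^2\log(N\epsilon/\delta))$.
\end{exmp}

We close with four limits on possible improvements.

{\em 1) The factor $n$ in $T_n$ is needed.} For two nodes with $\lambda=\lambda_2\in(0,1)$, consider the signal $1-2\lambda^k/(1+\lambda^T)$. Its limit is $(1+\lambda^T)/(1-\lambda^T)$ times its largest modulus on $[0,T]$. The factor $C_n$ thus requires $\lambda^T\le2^{-n}$, and hence $T\ge n(K-1)\ln2$.

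{\em 2) Order $K$ can be needed for neighbor differences.} On a ring of three nodes, let node $i$ give weight $a$ to node $i+1$ (modulo $3$) and $1-a$ to itself. Then $K=1/a$. From $x(0)=[0,0,1]^T$ we have $|x_2(k)-x_1(k)|\le ak$. At $k=\lfloor1/a\rfloor$, this difference tends, as $a\to0$, to
\[
e^{-1}\sum_{l\ge0}\Big(\frac1{(3l+1)!}-\frac1{(3l+2)!}\Big)>0.19.
\]
So no window of length $o(K)$ gives Corollary \ref{permanent}(a) with a bounded factor.

{\em 3) The weights must be nonnegative.} A symmetric matrix with unit row sums and eigenvalues $1$, $-1+a$, $-1+2a$ has $K<2$ for small $a>0$. Its signal $(-1)^k((1-a)^k-(1-2a)^k)$ has modulus at most $ak$. At $k=\lfloor1/a\rfloor$, the modulus tends to $e^{-1}-e^{-2}$ as $a\to0$.

{\em 4) The weights must be fixed.} In Example \ref{hidden}, let node $2$ use $(\alpha_{23},\alpha_{24})=(3/8,1/8)$ at the single slot $T$. Node $1$ has seen only zeros until then, but the limit becomes $(3/4)^Tc/16$, which can be arbitrarily large.

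\section{Conclusion}
\label{conclusion}
For fixed stochastic weights with a spanning tree, what a node sees during $O(K)$ slots bounds, up to a constant factor, what it will ever see. At an observing node, no window of smaller order does so for the node's own state. This determines the order of the time needed for stable finite-time consensus from one node's history. With a positive spectral gap, the local counter of \cite{xie} is by itself a valid stopping rule, at the price of a patience that can be much longer than the diameter. It remains open to find the optimal window, for each weight matrix, when a node combines the histories of several in-neighbors.

\end{document}
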